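\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\beta^*}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\GF}{\beta^{\mathrm{GF}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{How Much Can Learning Rate Annealing Help Generalization?\\
A Sharp Answer for Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{nakkiran} gave a linear regression problem on which a large learning rate, later annealed, halves the test loss of gradient flow at equal train loss. Gradient flow can erase that gap by running longer. We show that annealing can produce a polynomially large gap that no stopping time erases.

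With $n$ Gaussian samples in dimension at most $d$, one or two large steps followed by gradient flow can reduce the excess test loss by a factor of order
\[
G(n,d)=\min\bigl\{d,\ n,\ \max\{\sqrt n,\ d/n\}\bigr\}.
\]
This holds with high probability, simultaneously against gradient flow, every constant learning rate and every monotone spectral filter, each tuned by an oracle. We also prove a matching converse. At bounded signal-to-noise ratio, no schedule chosen independently of the labels beats optimally stopped gradient flow by more than $O(G(n,d))$. Down to the parametric rate, the same limit applies to every rotation-equivariant estimator.
\end{abstract}

\section{Introduction}

Two runs of gradient descent with different learning rate schedules can reach the same train loss and have different test losses. \citet{li} proved this for a two-layer network. \citet{nakkiran} then showed that it happens in least squares, by comparing two optimizers started at zero:
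\begin{enumerate}[(A)]
\item Gradient flow, which stands for a small learning rate.
\item Annealed gradient descent: $K$ steps of a large size $\eta$, and then gradient flow.
\end{enumerate}
His example has three samples in the plane. With probability $3/4$, when both optimizers stop at train loss $\eps$, the test loss of (A) is nearly twice that of (B).

In that example, however, (A) converges to the true parameter. Annealing selects a better point on one level set, and a user of (A) can do better still by lowering $\eps$. This leaves two questions. Can annealing find a predictor much better than \emph{every} point visited by \emph{every} constant learning rate? If so, how much better can it be?

We answer both questions, up to absolute constants, for Gaussian linear regression with bounded signal-to-noise ratio. Table~\ref{tab:main} gives the answer.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}\toprule
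Dimension & $d\le\sqrt n$ & $\sqrt n\le d\le n^{3/2}$ & $n^{3/2}\le d\le n^2$ & $d\ge n^2$\\\midrule
Largest gain $G(n,d)$ & $d$ & $\sqrt n$ & $d/n$ & $n$\\\bottomrule
\end{tabular}
\caption{{\bf What a schedule can gain.} The order of the largest possible ratio between the excess test loss of optimally stopped gradient flow and that of a learning rate schedule. Optimizer (B) attains every entry with $K\le2$.}
\label{tab:main}
\end{table}

{\bf Our Contribution.}
Theorem~\ref{thm:gain} keeps optimizer (B) and the comparison at equal train loss. It replaces the factor $2$ with probability $3/4$ by a factor $\Omega(G(n,d)/u)$ with probability $1-e^{-u}$. The gain survives when the competitor chooses its stopping time and any constant learning rate with knowledge of the test loss. In the noiseless setting with $d\ge n^2$, annealing has test loss $O(1/n)$ while all these competitors have test loss $\Omega(1)$. Theorem~\ref{thm:limit} shows that the order $G(n,d)$ cannot be improved, even with more phases, momentum or stochastic gradients.

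{\bf Organization.}
Section~\ref{sec:main} explains the two examples and states the theorems. Section~\ref{sec:discuss} discusses their scope. All proofs are in Appendix~\ref{sec:formal}.

\subsection{Related Work}

The closest extensions of \citet{nakkiran} also compare two runs on a common level set of the train loss. \citet{wu21} treat SGD in overparameterized regression. They obtain a gap in estimation error, within the span of the data, of about the condition number of the Gram matrix. \citet{beugnot} treat a general pair of train and test quadratics, and obtain a gap of at least $\kappa_{\rm train}/(34\kappa_{\rm test})$ in terms of their condition numbers. These factors can be large, but neither result excludes that the small learning rate does as well at another stopping time. Step decay is also known to help one-pass SGD \citep{ge}. There it suppresses gradient noise, which is absent from our examples.

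A second line of work compares optimally tuned estimators on individual problems. \citet{wu26} show that gradient descent is never much worse than ridge regression, and that one-pass SGD can beat it by $n^{0.8}/\log n$ when $d\ge n^2$. \citet{kim} show that principal component regression (PCR) is optimal up to constants among monotone spectral filters, and can beat stable gradient descent by $\sqrt n$. In our examples, annealing beats that whole class, PCR included.

Our second example rests on the known fact that many weak features act as a ridge penalty, which it can pay to cancel \citep{kobak,tsigler}. \citet{zhao} cancels it by adding a negative shift to the dynamics. For spikes of a common size, this already gives a gain of order $d/n$ over gradient flow, and the one-step case is an ordinary gradient step. Our example uses the unmodified loss and defeats all constant learning rates, so both phases of the schedule are needed. Our first example uses a different mechanism, which works for $d\ll n$.

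We know of no earlier upper bound matching these separations. Ours applies the Cram\'er--Rao inequality along rotations, an idea that \citet{wahl} developed for principal subspaces. \citet{warmuth} prove lower bounds for rotation-invariant regression with an isotropic design, and \citet{kim} use a Cram\'er--Rao argument for the bias of monotone filters. Our Lemma~\ref{lem:flow} is a variant of the ridge-type bound of \citet{wu26}. We prove it directly in the form we need.

\section{Convex Examples}
\label{sec:main}

A \emph{Gaussian problem} has $x\sim\cN(0,\Sigma)$ with $\Sigma\succ0$, and $y=\ip{\bs}{x}+\xi$ with independent noise $\xi\sim\cN(0,\sigma^2)$. From $n$ samples we form the design matrix $X$, the label vector $y$, the covariance $\hS=X^TX/n$ and the train loss $\hat L(\beta)=\|X\beta-y\|^2/n$. The excess test and train losses are
\[
R(\beta):=\|\Sigma^{1/2}(\beta-\bs)\|^2,\qquad
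\hat R(\beta):=\hat L(\beta)-\min\hat L .
\]
For $\sigma=0$ these are the test and train losses themselves. Let $S:=R(0)$ be the signal strength. We write $\GF_t$ for gradient flow at time $t$. Stopping at level $\eps$ means halting as soon as $\hat R\le\eps$.

Let $\bar\beta$ be the minimum-norm minimizer of $\hat L$. Optimizers (A) and (B) output points of the form
\[
\beta_p:=(I-p(\hS))\bar\beta ,
\]
where the \emph{residual function} $p(\gamma)$ is the fraction of $\bar\beta$ left unfitted in an eigendirection of $\hS$ with eigenvalue $\gamma$. After $K$ steps of size $\eta$ and flow time $t$, it is
\begin{equation}\label{eq:res}
p(\gamma)=(1-2\eta\gamma)^K e^{-2t\gamma}.
\end{equation}
We compete against the following set of \emph{baselines}:
\[
\cB:=\{\beta_p:\ p(0)=1,\text{ and on $[0,\|\hS\|]$, $p$ is nonincreasing, or is nonnegative and convex}\}.
\]
This set contains the whole path of gradient flow. It contains every iterate of every constant learning rate, stable or not, since $(1-2\eta\gamma)^k$ is nonincreasing for odd $k$ and nonnegative and convex for even $k$. It also contains ridge regression, PCR, and all schedules whose steps are at most $1/(2\|\hS\|)$.

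In both examples, the nonzero eigenvalues of $\hS$ cluster at $1$, $3$ and $9$. We take $\eta=1/2$ and flow time $T:=\frac13\log2$, so that \eqref{eq:res} becomes
\[
p_K(\gamma):=(1-\gamma)^K\,2^{-2\gamma/3}.
\]
Its values on the three clusters are as follows.
\begin{center}
\begin{tabular}{lccc}\toprule
& $\gamma=1$ & $\gamma=3$ & $\gamma=9$\\\midrule
One large step multiplies by & $0$ & $-2$ & $-8$\\
The flow multiplies by & $2^{-2/3}$ & $1/4$ & $1/64$\\\midrule
Two steps, then flow: $p_2$ & $0$ & $1$ & $1$\\
One step, then flow: $p_1$ & $0$ & $-1/2$ & $-1/8$\\\bottomrule
\end{tabular}
\end{center}

{\bf Example 1: leaving noise unfitted.}
For $m\le\sqrt n$, take
\begin{equation}\label{eq:ex1}
\Sigma=\diag(1,\,3I_m,\,9I_m),\qquad \bs=\sqrt{m/n}\;e_1,\qquad\sigma=1 .
\end{equation}
The signal lies in the flattest direction. Missing it costs $m/n$, and fitting the noise in either sharp block costs about as much. So we want the residuals $(0,1,1)$, a pattern that is neither nonincreasing nor convex. The two large steps fit the signal and throw the sharp coordinates far away. The flow then carries both sharp blocks back through zero at the same moment. Stopping there leaves an excess test loss of order $1/n+(m/n)^2$, a gain of order $m$.

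{\bf Example 2: undoing shrinkage.}
For $n\ll D\le n^2$, take
\begin{equation}\label{eq:ex2}
\Sigma=\diag\bigl(2,\,8,\,\tfrac nD I_D\bigr),\qquad
\bs=\bigl(\tfrac1{\sqrt2},\tfrac1{\sqrt8},0,\dots,0\bigr),\qquad\sigma^2\in[0,2].
\end{equation}
The weak features add nearly $I$ to $XX^T/n$. A feature of variance $\lambda\in\{2,8\}$ therefore appears at eigenvalue $\lambda+1$, and $\bar\beta$ recovers only a fraction $\lambda/(\lambda+1)$ of its coefficient. To repair this we must overshoot, with $p(\lambda+1)=-1/\lambda$. These are the values of $p_1$. No baseline comes close, because a baseline that overshoots at $3$ overshoots at least as much at $9$. Annealing leaves an error of order $n/D$, against a constant for the baselines.

Throughout, $c$ and $C$ are positive absolute constants and $G=G(n,d)$.

\begin{theorem}\label{thm:gain}
For all $n,d\ge C$ there are a Gaussian problem of dimension at most $d$ with $S\le\sigma^2$, a number of steps $K\in\{1,2\}$, and a level $\eps_0>0$ with the following property. Let $1\le u\le cG$. With probability at least $1-e^{-u}$, for all $\eta$ and $\eps$ such that $|\eta-\frac12|$ and $|\eps/\eps_0-1|$ are at most $\sqrt{u/G}$:
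\begin{enumerate}
\item Gradient flow and annealed gradient descent, stopped at level $\eps$, both end with $\hat R=\eps$.
\item Every baseline $\beta\in\cB$, including gradient flow at any time, has
\[R(\beta)\ge c\,\eps_0 .\]
\item The output of annealed gradient descent has
\[R(\beta_{\rm anneal})\le C u\,\eps_0/G .\]
\end{enumerate}
The fixed schedule with $\eta=1/2$ and flow time $T$ satisfies $\E R(\beta_{p_K})\le C\eps_0/G$.

If $d\ge Cn$, the same conclusions hold for a noiseless problem, with $G$ replaced by $\min\{n,d/n\}$. This quantity equals $G$ when $d\ge n^{3/2}$.
\end{theorem}

Why can a more elaborate schedule not do better? Call an estimator \emph{equivariant} if $\hat\beta(XU^T,y)=U\hat\beta(X,y)$ for all orthogonal $U$. It may use independent internal randomness, in which case we require this for each value of that randomness. Gradient descent and SGD from zero are equivariant, with any schedule, momentum or weight decay. Their hyperparameters may be tuned to the problem, and may be arbitrary measurable functions of $XX^T$ and $y$.

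An equivariant estimator has to locate the signal direction from the data. In Example~1 it makes a squared angular error of order $1/n$ toward each of the $2m$ sharp directions. A fraction of order $m/n$ of the signal is then misplaced, so the gain is at most of order $n/m$. The gain is also at most of order $m$, because estimating one coefficient costs $1/n$. The two limits meet at $m=\sqrt n$. The next theorem makes this reasoning rigorous for every covariance and every signal direction.

\begin{theorem}\label{thm:limit}
Let $n\ge C$. Consider a Gaussian problem in dimension $d$ with $\sigma>0$, and suppose that $S\le\sigma^2$ or $d\le cn$. Every equivariant estimator $\hat\beta$ satisfies
\[
\E\inf_{t\ge0}R(\GF_t)\ \le\ C\,G(n,d)\,\max\bigl\{\E R(\hat\beta),\ \rho\bigr\},
\qquad\text{where }\rho:=\min\{S,\sigma^2/n\}.
\]
If $\hat\beta$ is also linear in $y$, then $\E R(\hat\beta)\ge\rho/2$, so $\rho$ can be dropped from the maximum.
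\end{theorem}

A schedule whose step sizes and stopping time do not depend on the labels gives an estimator linear in $y$. The two theorems therefore imply, for $n,d\ge C$,
\[
\sup_{\text{problems}}\ \sup_{\text{schedules}}\
\frac{\E\inf_tR(\GF_t)}{\E R(\beta_{\rm schedule})}=\Theta\bigl(G(n,d)\bigr).
\]
Here the problems are Gaussian, of dimension at most $d$, with $0<S\le\sigma^2$. The schedules are all label-independent sequences of gradient steps and flow segments.

\section{Discussion}
\label{sec:discuss}

{\bf Implications.}
\begin{itemize}
\item The benefit of annealing in convex problems can persist after the constant learning rate and the stopping time have both been tuned perfectly.
\item It does not require ill-conditioning, or a large mismatch between the train and test Hessians. In Example~1 the condition number of $\Sigma$ is $9$ and $\|\hS-\Sigma\|\to0$. With $m$ of order $\sqrt n$, annealing still improves the excess test loss from order $n^{-1/2}$ to order $n^{-1}$.
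\item Theorem~\ref{thm:limit} also applies to PCR, one-pass SGD and negative-shifted gradient descent with fixed hyperparameters. For $d\le n^{3/2}$ and $S\le\sigma^2$, none of them gains more than $O(\sqrt n)$ in expectation over optimally stopped gradient flow.
\end{itemize}

{\bf Limitations.}
The examples are constructed for each $n$, and describe the largest effect of annealing rather than a typical one. The large step exceeds the stability threshold, so the train loss rises before it falls. Our guarantee of a gain of order $g\le G$ requires $\eta$ and $\eps$ to relative accuracy of order $g^{-1/2}$. By contrast, the factor $2$ of \citet{nakkiran} holds for all small $\eps$. Some restriction on $\eps$ is unavoidable in our comparison, because (A) and (B) have the same limit as $\eps\to0$.

The converse uses Gaussian data, and does not cover unbounded signal-to-noise ratio when $d>cn$. For rules that look at the labels, it counts improvements only down to the parametric rate $\rho$.

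\appendix
\section{Formal Statements}
\label{sec:formal}

We first prove three lemmas. Lemma~\ref{lem:anneal} tracks the annealed optimizer and is used for Theorem~\ref{thm:gain}. Lemmas~\ref{lem:flow} and~\ref{lem:equi} together give Theorem~\ref{thm:limit}.

\subsection{Notation and Preliminaries}

Unmarked norms are Euclidean or operator norms. The symbol $O(\Delta)$ denotes a scalar, vector or matrix of norm at most an absolute constant times $\Delta$. We use three standard facts.
\begin{itemize}
\item[(F1)] If $Z$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then with probability at least $1-2e^{-t^2/2}$ all its singular values are within $\sqrt b+t$ of $\sqrt a$ \citep{ds}.
\item[(F2)] Let $\hat H$ be the empirical second moment of $n$ samples from $\cN(0,H)$. For $t\ge1$, with probability at least $1-e^{-t}$, we have $\|\hat H-H\|\le C\|H\|(\sqrt\delta+\delta)$, where $\delta=(\tr H/\|H\|+t)/n$ \citep{kl}. So we may fix an absolute $c_0\in(0,\frac12]$ with this property: if $n\ge C$, $\|H\|\le1$ and $\tr H\le c_0n$, then $\|\hat H-H\|\le\frac12$ with probability at least $1-e^{-c_0n}$.
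\item[(F3)] Let $Q$ and $Q_0$ be symmetric, let $Q_0$ have spectrum $\{1,3,9\}$, and let $Q=Q_0+O(\Delta)$ with $\Delta$ small. Then the eigenvalues of $Q$ form clusters within $O(\Delta)$ of $1,3,9$, with the same multiplicities. The spectral projection $\hat\Pi_j$ of the cluster near $j$ is within $O(\Delta)$ of the corresponding projection of $Q_0$ (the Weyl and Davis--Kahan theorems).
\end{itemize}

For the converse, choose coordinates in which $\Sigma=\diag(\lambda_i)$, and put $\theta=\Sigma^{1/2}\bs$. For a scale $s>0$ define
\[
h_i=\frac{\lambda_i}{\lambda_i+s},\qquad H=\diag(h_i),\qquad
B(s)=\sum_i(1-h_i)^2\theta_i^2,\qquad N(s)=\sum_ih_i^2 .
\]
These last two are the bias and the effective dimension of population ridge regression with penalty $s$.

\subsection{Main Lemmas}

\begin{lemma}[Annealed gradient descent]\label{lem:anneal}
Let $Q_0$ be symmetric with spectrum $\{1,3,9\}$. Let $Q_0v_j=jv_j$ for $j\in\{1,3,9\}$, where $\|v_3\|=\|v_9\|=1$ and $\|v_1\|\le2$. Let $K\in\{1,2\}$, and assume $\|v_1\|=1$ if $K=2$. Suppose that $\hat R(\beta_p)=r\|p(Q)w\|^2$ for all $p$, where $r>0$, $Q$ is symmetric, and
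\[
Q=Q_0+O(\Delta),\qquad w=v_1+v_3+v_9+O(\Delta).
\]
Put $\eps_0=17r/64$ if $K=1$, and $\eps_0=2r$ if $K=2$. Let $|\eta-\frac12|\le\Delta$ and $|\eps/\eps_0-1|\le\Delta$, with $\Delta$ below a small absolute constant.

Then optimizers (A) and (B) both stop with $\hat R=\eps$, and the residual function $p$ of (B) satisfies
\begin{equation}\label{eq:anneal}
p(Q)w=p_K(3)v_3+p_K(9)v_9+O(\Delta).
\end{equation}
Equation~\eqref{eq:anneal} also holds for $p=p_K$.
\end{lemma}

\begin{proof}
For $k\le2$, the map $(\eta,t,Q,w)\mapsto(I-2\eta Q)^ke^{-2tQ}w$ is Lipschitz on bounded sets. Its power series shows that the Lipschitz constant does not depend on the dimension.

At initialization, $\hat R/r=\|v_1\|^2+2+O(\Delta)$. After $k\in\{1,2\}$ steps, $\hat R/r=4^k+64^k+O(\Delta)$. All these values exceed $\eps/r$, so (B) completes its $K$ steps. Along the flow, $\hat R$ decreases continuously to zero. Hence both optimizers stop with $\hat R=\eps$.

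During the flow phase of (B), uniformly for $t\in[0,1]$,
\[
\hat R/r=\phi(t)+O(\Delta),\qquad\phi(t):=4^Ke^{-12t}+64^Ke^{-36t}.
\]
We have $\phi(T)=\eps_0/r$, and $\phi'\le-c$ on $[0,1]$. So the flow stops at time $T+O(\Delta)$. The Lipschitz bound now gives $p(Q)w=p_K(Q_0)(v_1+v_3+v_9)+O(\Delta)$, both for this $p$ and for $p=p_K$. Since $p_K(1)=0$, this is \eqref{eq:anneal}.
\end{proof}

\begin{lemma}[Gradient flow]\label{lem:flow}
Let $n\ge C$, and suppose $S\le\sigma^2$ or $d\le c_0n$. If $s>0$ satisfies $\tr H\le c_0n$, then
\[
\E\inf_{t\ge0}R(\GF_t)\le C\bigl(B(s)+\sigma^2N(s)/n\bigr).
\]
\end{lemma}

\begin{proof}
Write $X=Z\Sigma^{1/2}$, $W=Z^TZ/n-I$ and $M=H^{1/2}WH^{1/2}$. By (F2), the event $\mathcal E=\{\|M\|\le\frac12\}$ has probability at least $1-e^{-c_0n}$. On $\mathcal E$ we use the time $t=1/(2s)$, at which
\[
\GF_t-\bs=-e^{-\hS/s}\bs+q(\hS)X^T\xi/n,\qquad
0\le q(\gamma):=\frac{1-e^{-\gamma/s}}\gamma\le\frac2{\gamma+s}.
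\]
Given $X$, the second term has mean zero. So we may bound the two terms separately.

{\bf Variance.}
Let $J=(\Sigma+s)^{1/2}$ and $F=(I+M)^{-1}$. Then $\Sigma=JHJ$, $\hS=J(H+M)J$ and $\hS+s=J(I+M)J$. Given $X$, the second term contributes
\[
\frac{\sigma^2}n\tr\bigl(\Sigma\,\hS q(\hS)^2\bigr)
\le\frac{4\sigma^2}n\tr\bigl(\Sigma(\hS+s)^{-1}\hS(\hS+s)^{-1}\bigr)
=\frac{4\sigma^2}n\tr\bigl(HF(H+M)F\bigr).
\]
On $\mathcal E$ we have $\tr(HFHF)\le\|F\|^2\tr H^2\le4N$. Also $FMF\preceq M\preceq H+M$, because $x/(1+x)^2\le x$ for $x>-1$. The variable $\tr(H(H+M))$ is nonnegative and has mean $N$. The expected contribution on $\mathcal E$ is therefore at most $20\sigma^2N/n$.

{\bf Bias.}
Let $\Gamma=\{s(1+ae^{\pm3\pi i/4}):a\ge0\}$, oriented upward. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\Sigma^{1/2}e^{-\hS/s}\bs=\frac1{2\pi i}\int_\Gamma e^{z/s}f_z\,dz,
\qquad f_z:=\Sigma^{1/2}(z+\hS)^{-1}\bs .
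\end{equation}
For $z\in\Gamma$ and $\lambda\ge0$ we have $|z+\lambda|\ge(s+\lambda)/\sqrt2$. Hence the diagonal matrix $P_z=(z+\Sigma)^{-1}(s+\Sigma)$ has norm at most $\sqrt2$, and the deterministic vector $\bar f_z=(z+\Sigma)^{-1}\theta$ has norm at most $\sqrt{2B}/s$.

From $(z+\Sigma+\Sigma W)f_z=\theta$ we get $f_z=\bar f_z-P_zHWf_z$. With $g_z=H^{1/2}Wf_z$, this yields
\[
f_z=\bar f_z-P_zH^{1/2}g_z,\qquad g_z=H^{1/2}W\bar f_z-MP_zg_z .
\]
On $\mathcal E$ we have $\|MP_z\|\le1/\sqrt2$, so $\|g_z\|\le4\|H^{1/2}W\bar f_z\|$.

For a fixed real vector $v$, the vector $Wv$ has mean zero and covariance $(\|v\|^2I+vv^T)/n$. Thus $\E\|H^{1/2}Wv\|^2\le2\|v\|^2\tr H/n\le\|v\|^2$. This extends to complex $v$ by taking real and imaginary parts. It follows that $(\E\|f_z\|^21_{\mathcal E})^{1/2}\le C\sqrt B/s$. Since $\int_\Gamma|e^{z/s}||dz|=O(s)$, Minkowski's inequality in \eqref{eq:cauchy} bounds the expected bias on $\mathcal E$ by $CB$.

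{\bf The complement of $\mathcal E$.}
If all $\lambda_i\le s$, then $t=0$ gives $R=S\le4B$. Otherwise $N\ge1/4$, and it suffices to show that $\mathcal E^c$ contributes $O(\sigma^2/n)$. If $S\le\sigma^2$, then $t=0$ gives a contribution of at most $\sigma^2e^{-c_0n}$.

If $d\le c_0n$, let $t\to\infty$. The limit is $\bar\beta$, and $\E[R(\bar\beta)\mid X]=\sigma^2\tr(Z^TZ)^{-1}$. Each diagonal entry of $(Z^TZ)^{-1}$ is distributed as $1/\chi^2_{n-d+1}$, which has second moment $O(n^{-2})$. By Cauchy--Schwarz, the contribution is $O(\sigma^2e^{-c_0n/2})$.
\end{proof}

Lemma~\ref{lem:flow} bounds gradient flow by a sum of bias and variance. The next lemma bounds every equivariant estimator from below by essentially their product.

\begin{lemma}[Equivariant estimators]\label{lem:equi}
Let $\sigma>0$, and let $s>0$ satisfy $N(s)\le n$ and $B(s)\le\sigma^2$. Every equivariant estimator has
\[
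\E R(\hat\beta)\ge\frac{B(s)\,(N(s)-2)}{48\,n}.
\]
\end{lemma}

\begin{proof}
Since $N\le n$, we may assume $\E R(\hat\beta)<B/16$. Put $\hat\theta=\Sigma^{1/2}\hat\beta$ and $\nu=\E\hat\theta$. Then
\begin{equation}\label{eq:nu}
\|\nu-\theta\|\le\sqrt B/4\le\sigma/4,\qquad
\E R(\hat\beta)\ge\sum_i\Var\hat\theta_i .
\end{equation}

{\bf An information inequality.}
Fix a coordinate $i$ and a vector $b$ with $b_i=0$. Let $a_j=b_j\sqrt{\lambda_j/\lambda_i}$ and $A=e_ia^T-ae_i^T$. The matrices $U_t=e^{tA}$ are orthogonal. Under the problem $(U_t\Sigma U_t^T,U_t\bs,\sigma)$, the data have the law of $(XU_t^T,y)$. By equivariance, the mean of $\hat\beta$ under this problem is $U_t\E\hat\beta$.

The data are jointly Gaussian, with a nonsingular covariance that is smooth in $t$. So the likelihood ratio is differentiable in $L^2$ at $t=0$. As $\hat\beta$ is square integrable, we may differentiate its mean to get
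\[
\E[\hat\theta_i\,\ell]=\sqrt{\lambda_i}\,(A\,\E\hat\beta)_i=\ip b\nu,
\]
where $\ell$ is the score at $t=0$. The score is a sum of $n$ independent copies of $x^T\Sigma^{-1}Ax+\xi\,x^TA\bs/\sigma^2$. In terms of $z=\Sigma^{-1/2}x$, this variable equals
\[
z_i\sum_jb_j\Bigl(\frac{\lambda_j}{\lambda_i}-1\Bigr)z_j
+\frac\xi{\sigma^2}\Bigl(\ip b\theta z_i-\theta_i\sum_jb_j\frac{\lambda_j}{\lambda_i}z_j\Bigr).
\]
Because $b_i=0$, it has mean zero and variance
\[
\mathcal I=\sum_jb_j^2\Bigl(1-\frac{\lambda_j}{\lambda_i}\Bigr)^2
+\frac{\ip b\theta^2}{\sigma^2}
+\frac{\theta_i^2}{\sigma^2}\sum_jb_j^2\frac{\lambda_j^2}{\lambda_i^2}.
\]
Cauchy--Schwarz gives
\begin{equation}\label{eq:cr}
n\,\mathcal I\,\Var\hat\theta_i\ge\ip b\nu^2 .
\end{equation}
We will deduce that $\Var\hat\theta_i\ge Bh_i^2/(48n)$ for all but at most two indices $i$. Since $h_i\le1$, summing over $i$ then proves the lemma.

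{\bf Coordinates with $|\theta_i|\le\sigma$.}
At most one index has $(1-h_i)^2\theta_i^2>B/2$. Discard it. For any other $i$, take $b_j=(1-h_j)^2\theta_j$ for $j\ne i$. Then $B/2\le\ip b\theta\le B$ and $\|b\|^2\le B$, so $\ip b\nu\ge B/4$ by \eqref{eq:nu}.

The definition of $h$ gives $h_i(1-h_j)\le\min\{1,\lambda_i/\lambda_j\}$. Therefore
\[
\sum_jb_j^2\max\{1,\lambda_j/\lambda_i\}^2\le B/h_i^2,
\qquad
\mathcal I\le2B/h_i^2+B^2/\sigma^2\le3B/h_i^2 .
\]
Now \eqref{eq:cr} gives $\Var\hat\theta_i\ge Bh_i^2/(48n)$.

{\bf Coordinates with $|\theta_i|>\sigma$.}
If there are any, let $j$ maximize $|\theta_j|/\lambda_j$ among them, and discard it. For any other such $i$, take $b=e_j$. We have $\lambda_j/\lambda_i\le|\theta_j|/|\theta_i|\le|\theta_j|/\sigma$ and $1\le|\theta_j|/\sigma$. So each of the three terms of $\mathcal I$ is at most $\theta_j^2/\sigma^2$. By \eqref{eq:nu}, $|\nu_j|\ge\frac34|\theta_j|$. Hence \eqref{eq:cr} gives $\Var\hat\theta_i\ge3\sigma^2/(16n)\ge Bh_i^2/(48n)$.
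\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

\begin{proof}
If $d<n^{3/2}$, then $G=\min\{d,\sqrt n\}$, and we use Example~1 with $m=\lfloor(G-1)/2\rfloor$ and $K=2$. Otherwise $G=\min\{n,d/n\}$, and we use Example~2 with $D=\min\{d,n^2\}-2$, $\sigma^2=2$ and $K=1$. In both cases the dimension is at most $d$ and $S\le\sigma^2$. For the noiseless statement we use Example~2 with the same $D$ and $\sigma=0$, and read $G$ as $\min\{n,d/n\}$ below.

Put $\Delta=\sqrt{u/G}$, which is as small as we need by the choice of $c$. We apply (F1) a bounded number of times with $t=\sqrt{2u+C}$. All the resulting estimates hold together with probability at least $1-e^{-u}$.

{\bf Example 1: setup.}
Let $r=m/n$, $Q=\hS$ and $Q_0=\Sigma$. Since $m,u\le G\le\sqrt n$, (F1) gives $Q-Q_0=O(\sqrt{G/n})=O(\Delta)$. Given $X$, the vector $g=\hS^{-1/2}X^T\xi/\sqrt n$ is standard Gaussian. Define
\[
w^*:=\hS^{1/2}e_1,\qquad w:=r^{-1/2}\hS^{1/2}\bar\beta=w^*+g/\sqrt m .
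\]
Split $g=g_1+g_3+g_9$ along the eigenspaces of $\Sigma$. By (F1), $\|g_1\|=O(\sqrt u)$ and $\|g_j\|=\sqrt m+O(\sqrt u)$ for $j=3,9$. Set $v_1=e_1$ and $v_j=g_j/\|g_j\|$ for $j=3,9$. The square root is Lipschitz on matrices $\succeq I/2$, so
\[
w^*=v_1+O(\Delta),\qquad w=v_1+v_3+v_9+O(\Delta).
\]
Also $\hat R(\beta_p)=r\|p(Q)w\|^2$. So Lemma~\ref{lem:anneal} applies with $\eps_0=2r$, and gives item~1. Since $\Sigma/2\preceq\hS\preceq2\Sigma$, for every $p$ we have
\begin{equation}\label{eq:risk1}
\tfrac12r\|\zeta_p\|^2\le R(\beta_p)\le2r\|\zeta_p\|^2,
\qquad\zeta_p:=(I-p(Q))w-w^* .
\end{equation}

{\bf Example 1: annealing.}
By \eqref{eq:anneal}, $p(Q)w=v_3+v_9+O(\Delta)$. So $\zeta_p=O(\Delta)$, and \eqref{eq:risk1} gives item~3.

{\bf Example 1: baselines.}
Let $\beta_p\in\cB$, and let $\gamma$ be the single eigenvalue of $Q$ near $1$. By (F3), $\|\hat\Pi_jw\|=1+O(\Delta)$ for each $j$, while $\hat\Pi_1(w-w^*)$, $\hat\Pi_3w^*$ and $\hat\Pi_9w^*$ are all $O(\Delta)$. Projecting $\zeta_p$ onto each cluster gives
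\[
\|\zeta_p\|\ge(1-O(\Delta))\,\mu-O(\Delta),\qquad
\mu:=\max\Bigl\{|p(\gamma)|,\ \min_{\gamma'}|1-p(\gamma')|,\ \min_{\gamma''}|1-p(\gamma'')|\Bigr\}.
\]
Here $\gamma'$ and $\gamma''$ range over the eigenvalues near $3$ and near $9$, respectively.

Suppose $\mu<1/4$. Then $p(\gamma)<1/4$, $p(\gamma')>3/4$ and $p(\gamma'')<5/4$ for some such $\gamma',\gamma''$. So $p$ rises by more than $1/2$ from $\gamma$ to $\gamma'$, and by less than $1/2$ over the longer interval from $\gamma'$ to $\gamma''$. It is then neither nonincreasing nor convex, a contradiction. Hence $\mu\ge1/4$ and $\|\zeta_p\|\ge1/5$. By \eqref{eq:risk1}, $R(\beta_p)\ge r/50$, which is item~2.

{\bf Example 2: setup.}
Write $X=[\sqrt2z_3,\ \sqrt8z_9,\ \sqrt{n/D}\,Z]$ and $y=\sigma z_1+z_3+z_9$, where $z_1,z_3,z_9\in\R^n$ and $Z\in\R^{n\times D}$ are independent and standard Gaussian. We have $D\ge nG/2$ and $n\ge G$. So (F1) gives $ZZ^T/D=I+O(\Delta)$. It also shows that $[z_1,z_3,z_9]/\sqrt n$ is within $O(\Delta)$ of its polar factor, whose columns $v,v_3,v_9$ are orthonormal. Set
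\[
r=1,\quad v_1=\sigma v,\quad w=y/\sqrt n,\quad Q=XX^T/n,\quad Q_0=I+2v_3v_3^T+8v_9v_9^T .
\]
Then $Q=Q_0+O(\Delta)$ and $w=v_1+v_3+v_9+O(\Delta)$. Moreover,
\[
\beta_p=X^Ta/\sqrt n\quad\text{with}\quad a:=Q^{-1}(I-p(Q))w,
\qquad\hat R(\beta_p)=\|p(Q)w\|^2 .
\]
So Lemma~\ref{lem:anneal} applies with $\eps_0=17/64$, and gives item~1.

The first two coordinates of $\Sigma^{1/2}\beta_p$ are $2\ip{z_3}a/\sqrt n$ and $8\ip{z_9}a/\sqrt n$. The others have total squared norm $n\|Z^Ta\|^2/D^2=O(\Delta^2)\|a\|^2$. Since $\Sigma^{1/2}\bs=(1,1,0,\dots,0)$,
\begin{equation}\label{eq:risk2}
\sqrt{R(\beta_p)}=\bigl\|\bigl(2\ip{v_3}a-1,\ 8\ip{v_9}a-1\bigr)\bigr\|+O(\Delta\|a\|).
\end{equation}

{\bf Example 2: annealing.}
By \eqref{eq:anneal}, $p(Q)w=-v_3/2-v_9/8+O(\Delta)$. Therefore $a=v_1+v_3/2+v_9/8+O(\Delta)$. Then \eqref{eq:risk2} gives $R(\beta_p)=O(\Delta^2)$, which is item~3.

{\bf Example 2: baselines.}
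Let $\beta_p\in\cB$. Let $\pi_3$ and $\pi_9$ be the values of $p$ at the two simple eigenvalues of $Q$ near $3$ and $9$, and put
\[
\mu:=\max\{|\pi_3+\tfrac12|,\ |\pi_9+\tfrac18|\}.
\]
If $p$ is nonincreasing, then $\pi_3\ge\pi_9$, which forces $\mu\ge3/16$. If $p$ is nonnegative, then $\mu\ge1/2$.

We must also control $\|a\|$, since a baseline may diverge. The eigenvalue near $9$ is $\|\hS\|$, and $p(0)=1$. For both kinds of baseline it follows that $|p|\le\max\{1,|\pi_9|\}\le7\mu$ on the spectrum of $Q$. Hence $\|a\|=O(\mu)$, and (F3) gives $\ip{v_j}a=(1-\pi_j)/j+O(\Delta\mu)$ for $j=3,9$. Substituting in \eqref{eq:risk2},
\[
\sqrt{R(\beta_p)}=\bigl\|\bigl(\tfrac23(\pi_3+\tfrac12),\ \tfrac89(\pi_9+\tfrac18)\bigr)\bigr\|+O(\Delta\mu)\ge\mu/2\ge3/32 .
\]
This is item~2.

{\bf The bound in expectation.}
In either example, let $Y=R(\beta_{p_K})/\eps_0$. Since \eqref{eq:anneal} holds for $p_K$, the arguments above give $\Pr[Y>Cu/G]\le e^{-u}$ for $1\le u\le cG$.

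The function $(1-p_K(\gamma))/\sqrt\gamma$ is bounded on $(0,\infty)$. So, almost surely, $\|\beta_{p_K}\|^2\le C\|\hS^{1/2}\bar\beta\|^2=Cr\|w\|^2$. As $\|\Sigma\|\le9$ and $S\le2r$, we get $Y\le C(1+\|w\|^2)$. In both examples, $\|w\|^2$ is at most a constant times a sum of at most two chi-squared variables, each normalized to have mean one. Thus $\E Y^2=O(1)$. Integrating the tail bound up to $u=cG$, and using Cauchy--Schwarz beyond that point,
\[
\E Y\le O(1/G)+(\E Y^2)^{1/2}e^{-cG/2}=O(1/G).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Take $c=c_0$. If $S=0$, then $t=0$ gives zero excess loss, so assume $S>0$. Put $V=\max\{\E R(\hat\beta),\rho\}$.

As $s$ runs over $(0,\infty)$, $B(s)$ increases continuously from $0$ to $S$, while $N(s)$ and $\tr H$ decrease continuously from $d$ to $0$. Let $s_1$ solve $B(s_1)=\sigma^2N(s_1)/n$, and let $s_2=\inf\{s>0:\tr H\le c_0n\}$. Evaluate $B$ and $N$ at $s=\max\{s_1,s_2\}$. Then $\sigma^2N/n\le B$ and $N\le\tr H\le c_0n$. Lemma~\ref{lem:flow} gives
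\[
\E\inf_tR(\GF_t)\le CB .
\]
It remains to show that $B\le CGV$.

First, $B\le\sigma^2$. If $s=s_1$, this follows from $B=\sigma^2N/n$. If $s=s_2>s_1$, then $d>\tr H=c_0n$, so $B\le S\le\sigma^2$ by hypothesis. Lemma~\ref{lem:equi} therefore applies, and gives
\begin{equation}\label{eq:product}
B\le96\,nV/N\qquad\text{whenever }N\ge4 .
\end{equation}

{\bf Case $s=s_1$.}
Here $B\le\min\{S,\sigma^2N/n\}\le\max\{1,N\}\rho$, and $N\le d$. If $N\le4\sqrt n$, this gives $B\le4\min\{d,\sqrt n\}V$. If $N>4\sqrt n$, then $d>\sqrt n$, and \eqref{eq:product} gives $B\le24\sqrt n\,V$. In both cases $B\le24\min\{d,\sqrt n\}V\le24GV$.

{\bf Case $s=s_2>s_1$.}
Here $S\le\sigma^2$, so $B\le S\le n\rho\le nV$. By Cauchy--Schwarz, $N\ge(\tr H)^2/d=c_0^2n^2/d$. If $N\ge4$, then \eqref{eq:product} gives $B\le C(d/n)V$. If $N<4$, then $n\le Cd/n$, and the same bound follows from $B\le nV$. Hence $B\le C\min\{n,d/n\}V\le CGV$.

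{\bf Estimators linear in the labels.}
Condition on $X$ and on any internal randomness. Then $\ip{\theta/\sqrt S}{\Sigma^{1/2}\hat\beta}=\ip ly$ for a fixed vector $l\in\R^n$. The conditional mean of $R(\hat\beta)$ is at least
\[
\bigl(\ip l{X\bs}-\sqrt S\bigr)^2+\sigma^2\|l\|^2\ \ge\ \frac{S\sigma^2}{\sigma^2+\|X\bs\|^2},
\]
where the right side is the minimum over $l$. Since $\E\|X\bs\|^2=nS$, Jensen's inequality gives $\E R(\hat\beta)\ge S\sigma^2/(\sigma^2+nS)\ge\rho/2$.
\end{proof}

\end{document}
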